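# Span Differences versus Concatenated Endpoints: Tight Bounds on the Cost of Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural constituency parsers represent a span by the difference of its two endpoint vectors. Cross and Huang (2016) found this to be as accurate as concatenating the endpoints, but what it costs in expressive power does not seem to have been studied. We determine that cost for ReLU scorers on sentences of $n$ words. One fixed scorer on four-dimensional differences can output every tree. Reproducing the *decisions* of a fixed concatenation scorer takes $\Theta(\sqrt{\log\log n})$ hidden units in the worst case. Reproducing its *scores* exactly, with rational weights of polylogarithmic length, takes $\Theta(\log n/\log\log n)$. Both lower bounds hold at any depth and for any encoder. Our method also shows that the canonical interval order on $N$ endpoints has Boolean dimension $(1+o(1))\log\log N$.

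## 1 Introduction

A span-based parser computes a vector $h_i$ for each word boundary $i$ and then scores spans with a small network. There are two standard ways to present the span $(i,j)$ to that network: the concatenation $(h_i,h_j)$ and the difference $h_j-h_i$. Building on Wang and Chang (2016), Cross and Huang (2016) chose differences. They reported essentially the same accuracy at almost twice the speed.

Their classifier also sees the spans before and after $(i,j)$. Partial sums of its features give $h_i-h_0$ and $h_j-h_0$, so it is in effect a concatenation classifier on recentered vectors. Later parsers kept the difference but dropped the outer spans (Stern et al., 2017; Gaddy et al., 2018).

We ask what the outer spans were worth. If the encoder is free to adapt, can a scorer that sees a single difference do the work of a concatenation scorer of comparable size? This would be easy if each boundary served only as a left endpoint or only as a right endpoint. Because boundaries serve as both, the answer is no, although the required size grows very slowly with $n$.

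Our results are as follows. All logarithms are in base 2.

- Every tree over $L$ labels is the output of one fixed difference scorer with $4(L+2)$ hidden units (Section 2).
- Matching scores costs $\Theta(\log n/\log\log n)$ units with short rational weights. Irrational weights provably do better (Section 3).
- Matching decisions costs $\Theta(\sqrt{\log\log n})$ units, with no restriction on weights (Section 4).
- The Boolean dimension of the canonical interval order is asymptotically equal to its ordinary dimension. The earlier arguments we know give at best a triply logarithmic lower bound (Section 4.4).

In each $\Theta$ statement, the upper bound holds for every fixed concatenation scorer (with rational weights, in the case of scores). The lower bound already holds for a linear one.

## 2 Span Scorers

A sentence has boundaries $0,\dots,n$, and a span is a pair $i<j$. The bidirectional feature $(f_j-f_i,\;b_i-b_j)$ of Cross and Huang is the single difference $h_j-h_i$ with $h_i=(f_i,-b_i)$. We write $\rho(y)=\max(y,0)$, and $[E]$ for the indicator of a condition $E$.

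**Definition 1** (network). A network $F$ of size $|F|=m$ is a sequence of $m$ units. Each unit applies $\rho$ to an affine function of the input and the earlier units. Each output is an affine function of the input and all units. The coefficients that multiply units are the *inner weights*. The network is *shallow* if its units read only the input and its outputs read only the units.

Networks have one output unless stated otherwise.

**Definition 2** (matching). Let $G$ be a network on $\mathbb R^{2d}$. A network $F$ *matches the scores* of $G$ at length $n$ if, for all $h_0,\dots,h_n\in[-1,1]^d$, there are vectors $z_0,\dots,z_n$ with
$$F(z_j-z_i)=G(h_i,h_j)\qquad\text{for all } i<j.$$
It *matches the decisions* of $G$ if we require only that $F(z_j-z_i)>0$ exactly when $G(h_i,h_j)>0$.

A comparison between two action scores, such as shift and combine, is a decision in this sense. The vectors $z_i$ may have any dimension and may depend on the whole sentence. Our lower bounds therefore apply to every encoder.

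For a single tree, subtraction is no obstacle. We treat a unary chain as one label, so a tree is a set of non-crossing spans with labels in $\{1,\dots,L\}$.

**Theorem 1** (trees). *There is a shallow network on $\mathbb R^4$, with $4(L+2)$ units and outputs $F_1,\dots,F_L$, with the following property. For every tree of any length there are integer vectors $z_i$ such that $F_X(z_j-z_i)$ is 1 if $(i,j)$ is a bracket labeled $X$, and 0 otherwise.*

*Proof.* A bracket $(i,j)$ is the longest one starting at $i$ or the longest one ending at $j$, since otherwise two brackets would cross. Put it in the first class if the former holds, and in the second class otherwise.

In the first class, call $j$ the parent of $i$. This defines a rooted forest. Split its edges by the parity of the parent's depth, so that each half is a disjoint union of stars. Each half gets one coordinate. Number its stars, including isolated boundaries. Give the center of star $s$ the value $5Ls$, and give a leaf whose bracket has label $X$ the value $5Ls-(L+X)$.

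Values in different stars differ by at least $3L$, and two leaves of one star differ by less than $L$. So the difference in this coordinate equals $L+X$ exactly for the brackets of this half labeled $X$. The second class is symmetric, with center $i$ and leaf value $5Ls+L+X$ at $j$.

On integers, $[y=0]=\rho(y+1)-2\rho(y)+\rho(y-1)$. Take $F_X(w)=\sum_{k=1}^4[w_k=L+X]$. This uses only the units $\rho(w_k-\theta)$ for $\theta=L,\dots,2L+1$. ∎

A greedy parser that has left the gold path, or a chart decoder, consults the scorer on spans beyond those of one tree. The next two sections concern all spans at once.

## 3 Matching Scores

### 3.1 Preliminaries and Notations

The *activation pattern* $\alpha\in\{0,1\}^m$ of an input records which units are positive.

**Lemma 1** (normal form). *Let $F$ have size $m$.*

1. *On inputs with pattern $\alpha$, we have $F(w)=\lambda_\alpha\cdot w+\beta_\alpha$.*
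2. *Whether $F(w)>0$ is determined by fewer than $2^{m+1}$ fixed tests of the form $\lambda\cdot w+\beta>0$.*
3. *In Definition 2 we may assume that $z_i\in\mathbb R^{m+1}$, and that each entry of $\lambda_\alpha$ is a sum of at most $2^m$ products of distinct inner weights.*

*Proof.* Once the first $k-1$ bits of the pattern are fixed, the argument of unit $k$ is affine in $w$. The same holds for the output, with $k=m+1$. This gives the first claim, and the second with $1+2+\dots+2^m$ tests.

The units and the output read $w$ through $m+1$ linear forms. These commute with subtraction, so we may use them as the coordinates of $z_i$. Entry $k$ of $\lambda_\alpha$ is then the sum, over active paths from node $k$ to the output, of the product of the weights on the path. ∎

We will also use the standard fact that $s$ hyperplanes cut $\mathbb R^k$ into at most $(s+1)^k$ open regions.

Our constructions are built from two gadgets of two units each. For an integer $y$,
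$$[y>0]=\rho(y)-\rho(y-1).$$
For a bit $g$ and a real $y$ with $|y|\le Y$,
$$gy=\rho\big(y-Y(1-g)\big)-\rho\big(-y-Y(1-g)\big).$$
Integer comparisons, Boolean operations, and multiplication of a bounded number by a bit therefore cost $O(1)$ units each.

For any quantity $x$ attached to boundaries, write $\Delta(x)=x_j-x_i$. If $c$ is a scalar and $e=\Delta(c)$, then
$$\Delta(cx)-c_j\Delta(x)=e\,x_i,\qquad \Delta(cx)-c_i\Delta(x)=e\,x_j. \tag{1}$$
Any scalar on which the two endpoints disagree can thus be used to separate them.

**Definition 3** (digit encoding). Suppose boundary $i$ has a bounded payload $x_i\in\mathbb R^d$ and a color written with $\ell$ digits in base $q$. Its *digit encoding* consists of $x_i$ together with $c$, $c^2$ and $cx_i$ for each digit $c$ of its color.

**Lemma 2** (selection). *From the difference of two digit encodings, $O(d\ell)$ units decide whether the colors differ. If they do, these units also output $\Delta(c)$, $\Delta(c^2)$ and $\Delta(cx)$ for the most significant digit $c$ at which they differ. When $q=2^\tau$, another $O(\tau)$ units give the binary expansions of $c_i$, $c_j$ and $|\Delta(c)|$.*

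*Proof.* Let $g_s$ indicate that digit $s$ differs, counting from the most significant. Multiply the coordinates of digit $s$ by the bit $[g_s-\sum_{s'<s}g_{s'}>0]$, and sum over $s$.

For the last claim, $c_i+c_j=|\Delta(c^2)|/|\Delta(c)|$ is an integer below $2^{\tau+1}$. Long division finds it with $\tau+1$ comparisons and conditional subtractions. Together with $\Delta(c)$ it gives $c_i$ and $c_j$, and long division by 1 gives the binary expansions. ∎

### 3.2 Constructions

**Lemma 3.** *The scores of $G$ can be matched at length $n$:*

1. *with $|G|+O(d\log n/\log\log n)$ units, using rational weights of $O(\log\log n)$ bits if $G$ is fixed and rational;*
2. *with $|G|+O(d(\log n)^{2/3})$ units, using real weights;*
3. *by a shallow network of size $3|G|\lceil\log(n+1)\rceil$, if $G$ is shallow.*

*Proof.* For the first two claims it suffices to recover $h_i$, and then apply $G$ to $(h_i,\,h_i+\Delta(h))$. We use the position $i$ as the color and $h_i$ as the payload.

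*Claim 1.* Take $q=\lceil(\log n)^{1/3}\rceil+1$, so that $\ell=O(\log n/\log\log n)$, and apply Lemma 2. The values $\Delta(c)$ and $\Delta(c^2)$ determine $(c_i,c_j)$. For each of the fewer than $q^2$ possible pairs, compute a bit saying whether it is the actual one. For a fixed pair, (1) expresses $h_i$ as a fixed linear function of $\Delta(ch)$ and $\Delta(h)$. Multiply this function by the bit and sum over pairs. The cost is $O(d\ell+dq^2)$, and all new numerators and denominators are polynomial in $q$.

*Claim 2.* Take $q=2^\tau$ with $\tau=\lceil(\log n)^{1/3}\rceil$, and let $\omega$ be a primitive $q$-th root of unity. Store $\omega^c h$ in place of $ch$, with two real coordinates per complex number. Lemma 2 applies unchanged. Here $0<e=c_j-c_i<q$, and with $\zeta=\omega^e$,
$$\Delta(\omega^c h)-\omega^{c_j}\Delta(h)=-\omega^{c_i}(1-\zeta)\,h_i .$$
The order of $\zeta$ is $2^t$ for some $t\ge1$, so
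$$(1-\zeta)\prod_{k=0}^{t-2}\big(1+\zeta^{2^k}\big)=1-\zeta^{2^{t-1}}=2 .$$
Thus $h_i$ is obtained by $O(\tau)$ multiplications by the numbers $\omega^{c_j}$, $\omega^{-c_i}$ and $\zeta^{2^k}$. Whether factor $k$ is present can be read from the bits of $e$. Each multiplication is a sequence of $\tau$ fixed rotations, each switched on or off by a known bit. The cost is $O(d\tau^2+d\log n/\tau)$.

*Claim 3.* After rescaling, a unit of $G$ computes $\rho(u_i+v_j)$ with $|u_i|,|v_j|\le1$. Fix a bit position $k$ and set $t_i=3\lfloor i/2^{k+1}\rfloor+\mathrm{bit}_k(i)$. For $i<j$, we have $\Delta(t)=1$ if $k$ is the highest bit at which $i$ and $j$ differ. Otherwise $\Delta(t)=0$ or $\Delta(t)\ge2$.

Use the coordinate $10t_i-u_i$ if $\mathrm{bit}_k(i)=0$, and $10t_i+v_i$ otherwise. Its difference $w$ equals $10+u_i+v_j$ at the highest differing bit. At every other position, $w\le2$ or $w\ge18$. Summing $\rho(w-10)-2\rho(w-12)+\rho(w-14)$ over $k$ therefore gives $\rho(u_i+v_j)$. ∎

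### 3.3 Optimality

The hard scorer is $G_0(x,x')=x'$, which reports a number stored at the right endpoint. We first reduce an arbitrary global encoder to linear conditions on individual boundaries.

**Lemma 4.** *Let $F$ have size $m$ and match the scores of $G_0$ at length $n$. Then there is a set $J$ of at least $(n+1)/2$ boundaries with the following properties.*

1. *Each $j\in J$ has a solvable system $\Sigma_j$ of equations of the forms $\lambda_\alpha\cdot v=0$ and $\lambda_\alpha\cdot v=1$.*
2. *Every subset of $J$ with more than $8\cdot4^m$ members contains a* conflicting pair*: boundaries $i,j$ such that, for some $\alpha$, $\Sigma_i$ contains $\lambda_\alpha\cdot v=0$ and $\Sigma_j$ contains $\lambda_\alpha\cdot v=1$.*

*Proof.* Fix an assignment of patterns $\alpha(i,j)$ to spans. Consider the $x\in\mathbb R^{n+1}$ for which the system
$$\lambda_{\alpha(i,j)}\cdot(z_j-z_i)+\beta_{\alpha(i,j)}=x_j\qquad(i<j)$$
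has a solution $z$. They form an affine subspace, possibly empty. There are finitely many assignments and their subspaces cover $[-1,1]^{n+1}$, so one subspace is all of $\mathbb R^{n+1}$. Fix that assignment. Subtracting a solution for $x=0$ shows that
$$\lambda_{\alpha(i,j)}\cdot(z_j-z_i)=x_j\qquad(i<j) \tag{2}$$
is solvable for every $x$.

For each pattern $\alpha$, form a graph with vertices $i^-$ and $i^+$ for every boundary, and with an edge $i^-j^+$ whenever $\alpha(i,j)=\alpha$. Give $i^-$ the value $\lambda_\alpha\cdot z_i$ and $j^+$ the value $\lambda_\alpha\cdot z_j-x_j$. Then (2) says that values are constant on each connected component.

Call a component *large* if it has at least $4\cdot2^m$ vertices. The graphs have $2(n+1)2^m$ vertices in total, so at most $(n+1)/2$ components are large. Require every large component to have value zero. This imposes at most $(n+1)/2$ linear conditions on the solutions $(z,x)$ of (2). The remaining solutions therefore project onto a space of vectors $x$ of dimension at least $(n+1)/2$. Let $J$ be the set of $j$ for which some remaining solution has $x_j=1$. Then $|J|\ge(n+1)/2$.

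Put $\lambda_\alpha\cdot v=0$ in $\Sigma_j$ if $j^-$ lies in a large component of graph $\alpha$, and put $\lambda_\alpha\cdot v=1$ in $\Sigma_j$ if $j^+$ does. A remaining solution with $x_j=1$ provides the solution $v=z_j$.

Each boundary has $2\cdot2^m$ copies, and a copy in a small component has degree below $4\cdot2^m$. So each boundary is an endpoint of fewer than $8\cdot4^m$ spans whose edges lie in small components. Any other span between members of $J$ is a conflicting pair. ∎

**Theorem 2** (scores). *With rational weights of $(\log n)^{O(1)}$ bits, $O(\log n/\log\log n)$ units suffice to match the scores of any fixed rational $G$, and $\Omega(\log n/\log\log n)$ units are necessary for $G_0$. This lower bound also holds for shallow networks with arbitrary real weights.*

*For unrestricted networks, $O((\log n)^{2/3})$ units suffice for any fixed $G$, and $\sqrt{\log n}-O(1)$ are necessary for $G_0$.*

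*Proof.* The upper bounds are in Lemma 3. For the lower bounds, put $D=m+1$ and use the normal form of Lemma 1.

Suppose the inner weights have numerators and denominators of absolute value at most $2^B$, for an integer $B\ge1$. There are at most $D^2$ inner weights, so the product $Q$ of their denominators is at most $2^{BD^2}$. By Lemma 1, each $Q\lambda_\alpha$ is an integer vector with entries at most $2^{2BD^2}$ in absolute value.

Multiply the equations of $\Sigma_j$ by $Q$. By Cramer's rule there is a rational solution $v_j$ whose entries have a common denominator
$$\delta_j\le D!\,2^{2BD^3}\le2^{3BD^3}.$$
Hence $Q\delta_j$ has at most $4BD^3$ prime factors. Among the first $8BD^3$ primes, some prime $p$ divides $Q\delta_j$ for at most half of the $j\in J$. The $k$-th prime is at most $k^2$ for $k\ge2$, so $p\le(8BD^3)^2$.

For the other $j\in J$, both $v_j$ and all the $\lambda_\alpha$ can be reduced modulo $p$. A conflicting pair has $\lambda_\alpha\cdot(v_j-v_i)=1$, so $v_i\not\equiv v_j \pmod p$. By Lemma 4, each of the $p^D$ residue classes holds at most $8\cdot4^m$ of these boundaries. Thus $(n+1)/4\le8\cdot4^mp^D$, and
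$$\log(n+1)\le5+2m+2(m+1)\log\big(8B(m+1)^3\big).$$
For $B=(\log n)^{O(1)}$ this gives $m=\Omega(\log n/\log\log n)$.

In a shallow network, the identity $a\rho(y)=\operatorname{sign}(a)\,\rho(|a|y)$ lets us take all inner weights in $\{0,\pm1\}$. The same bound then applies with $B=1$.

For arbitrary networks, take any solutions $v_j$ and perturb them slightly off the hyperplanes $\lambda_\alpha\cdot v=1/2$. Conflicting pairs lie in different regions of this arrangement. So $(n+1)/2\le8\cdot4^m(2^m+1)^{m+1}$, which gives $m\ge\sqrt{\log n}-O(1)$. ∎

## 4 Matching Decisions

A greedy parser needs only the signs of score differences, and this allows two savings. We can use $O(\log n)$ colors instead of $n+1$, and we no longer have to divide by $e$ in (1).

### 4.1 Construction

**Lemma 5.** *The decisions of any fixed $G$ can be matched with $O(\sqrt{\log\log n})$ units.*

*Proof.* By Lemma 1, the decision of $G$ is a fixed Boolean function of a constant number of tests. Each has the form $u_i<v_j$, where $u_i$ is affine in $h_i$ and $v_j$ is affine in $h_j$. It suffices to compute the outcome of one such test as a bit.

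Sort the $2(n+1)$ numbers $u_i,v_i$, placing the $v$'s first among equal values. Their ranks $U_i,V_i$ are distinct, and $U_i<V_j$ exactly when $u_i<v_j$. Let $k_i$ be the highest bit at which $U_i$ and $V_i$ differ. Let $p_i$ be the integer formed by their common bits above $k_i$, and let $o_i=[U_i<V_i]$. Color boundary $i$ with $(k_i,o_i)$.

There are $O(\log n)$ colors, so they can be written with $\tau=O(\sqrt{\log\log n})$ digits in base $2^\tau$. Use the digit encoding with payload $(U_i,V_i)$, plus one more coordinate
$$w_i=(n+1)p_i+(2o_i-1)\,i .$$

If $i<j$ have the same color $(k,o)$, then
$$\lfloor V_j/2^k\rfloor-\lfloor U_i/2^k\rfloor=2(p_j-p_i)+(2o-1).$$
This number is odd, hence nonzero, so it has the sign of $V_j-U_i$. Since $1\le j-i\le n$, it also has the sign of $\Delta(w)$.

If the colors differ, apply Lemma 2. The binary expansions of $c_i$ and $c_j$ let us evaluate the left sides of (1) with $O(\tau)$ units. This gives the integer $e(V_j-U_i)$, and the sign of $e$ is known.

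The bit saying whether the colors differ selects between the two answers. The unused answer is bounded, so multiplication by that bit removes it. ∎

### 4.2 Schemes and Tight Triples

The lower bound concerns comparisons of intervals. For integers $1\le a<b\le N$, write $ab$ for the interval with endpoints $a$ and $b$.

**Definition 4** (scheme). An *$(r,D)$-scheme on $N$ points* consists of vectors $z(ab)\in\mathbb R^D$ and $r\ge1$ tests
$$\lambda_t\cdot\big(z(cd)-z(ab)\big)+\beta_t>0\qquad(t=1,\dots,r)$$
whose outcomes determine whether $b\le c$, over all intervals $ab$ and $cd$ with $a<c$.

Put $f_t(ab)=\lambda_t\cdot z(ab)$. We may assume that every $\lambda_t$ is nonzero, since a constant test can be replaced by any other. Lowering each $\beta_t$ slightly removes all ties without changing an outcome. We can then perturb the vectors so that each $f_t$ is injective.

The idea of the proof is as follows. For a typical $a<b<c$, some test must place $ab$ according to its right endpoint and $bc$ according to its left endpoint. A test can rarely place one interval in both ways. So $ab$ and $bc$ must divide the tests between their endpoints differently, and only a limited number of divisions are available.

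**Definition 5** (split). Let $w_1,\dots,w_4\in\mathbb R^D$ be points on which each $\lambda_t$ takes four distinct values. Their *split* is the set of $t$ for which the two smallest values occur at $\{w_1,w_2\}$ or at $\{w_3,w_4\}$.

A split is determined by the signs of the $4r$ linear forms $\lambda_t\cdot(w_k-w_l)$ on $\mathbb R^{4D}$, where $k\in\{1,2\}$ and $l\in\{3,4\}$. The number of different splits is therefore at most
$$\chi=\min\{2^r,\ (4r+1)^{4D}\}.$$

Set
$$K=2^{\chi+1},\qquad \gamma=K^{18r},\qquad M=K^3(4\gamma)^r .$$
Then $K\ge8$, $\gamma$ divides $M$, and $KM\le K^{23r^2}$. For Definition 6 and Lemmas 6 and 7, assume $N\ge KM$, and fix consecutive blocks $A_1<\dots<A_K$ of $M$ integers each.

**Definition 6** (tight triple). Fix a test $t$, a block $A$, a point $a$ in an earlier block, and a point $c$ in a later block. For $b\in A$ put
$$P(b)=f_t(ab),\qquad Q(b)=f_t(bc)+\beta_t .$$
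Cut the real line into $\gamma$ intervals, called *$a$-cells*, each containing exactly $M/\gamma$ of the values $P(b)$. These cells depend only on $t$, $a$ and $A$. Define *$c$-cells* in the same way from the values $Q(b)$, depending only on $t$, $c$ and $A$. Choose the cut points to avoid all values of $f_t$ and $f_t+\beta_t$.

The triple $(a,b,c)$ is *$t$-tight* if $P(b)$ and $Q(b)$ share both an $a$-cell and a $c$-cell.

### 4.3 Optimality

**Lemma 6.** *Given $a$, $A$ and $c$, there are at most $(4\gamma)^r$ points $b\in A$ for which $(a,b,c)$ is tight for no test.*

*Proof.* For such a $b$ and each $t$, record a cut point lying between $P(b)$ and $Q(b)$, and record which of the two is larger. There are fewer than $(4\gamma)^r$ possible records.

Suppose $b<b'$ have the same record. For each $t$, the values $P(b)$ and $P(b')$ lie on one side of the recorded cut, and $Q(b)$ lies on the other. Every test therefore has the same outcome on the pair $(ab,\,bc)$ as on the pair $(ab',\,bc)$. The scheme must distinguish these pairs, because $b\le b$ holds and $b'\le b$ fails. This is a contradiction. ∎

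Now choose $s_k\in A_k$ uniformly and independently for $k=1,\dots,K$. For $k<l$ define
$$\begin{aligned}\mathit{right}(k,l)&=\{t:(s_k,s_l,s_p)\text{ is $t$-tight for some }p>l\},\\ \mathit{left}(k,l)&=\{t:(s_p,s_k,s_l)\text{ is $t$-tight for some }p<k\}.\end{aligned}$$

**Lemma 7.** *For each $k<l$, with probability at least $1-K^{-2}$, some split contains $\mathit{right}(k,l)$ and is disjoint from $\mathit{left}(k,l)$.*

*Proof.* Condition on all $s_p$ with $p\ne k,l$. The *profile* of a choice $(s_k,s_l)=(a,b)$ lists, for each $t$ and each of the two sets, the least witness $p$ or the fact that there is none. There are at most $K^{2r}$ profiles. Those of probability below $\eta=K^{-2r-2}$ have total probability at most $K^{-2}$. It therefore suffices to find a split for each profile of probability at least $\eta$. Fix such a profile. It determines the sets $\mathit{right}$ and $\mathit{left}$.

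For $t\in\mathit{right}$ with witness $c=s_p$, let $C_t(b)$ be the $c$-cell, for block $A_l$, that contains $f_t(bc)+\beta_t$. This cell depends only on $b$. For uniform $b\in A_l$ it is uniform over the $\gamma$ cells. By tightness, every $(a,b)$ with our profile satisfies
$$f_t(ab)\in C_t(b). \tag{3}$$

For $t\in\mathit{left}$ with witness $y=s_p$, let $C'_t(a)$ be the $y$-cell, for block $A_k$, that contains $f_t(ya)$. It depends only on $a$ and is likewise uniform. Every $(a,b)$ with our profile satisfies
$$f_t(ab)+\beta_t\in C'_t(a). \tag{4}$$

Draw $a,a'\in A_k$ and $b,b'\in A_l$ uniformly and independently. By two applications of Cauchy–Schwarz, the four pairs $ab$, $a'b$, $ab'$, $a'b'$ all have our profile with probability at least $\eta^4$.

Call it a *collision* if $a=a'$, or $b=b'$, or $C_t(b)=C_t(b')$ for some $t\in\mathit{right}$, or $C'_t(a)=C'_t(a')$ for some $t\in\mathit{left}$. A collision has probability at most $(2r+2)/\gamma$. This is less than $\eta^4$, since
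$$\gamma\eta^4=K^{10r-8}\ge K^{2r}>2r+2 .$$
So some choice has four pairs with our profile and no collision.

Let $T$ be the split of $z(ab),\,z(a'b),\,z(ab'),\,z(a'b')$. For $t\in\mathit{right}$, (3) puts the first two values of $f_t$ in one cell and the last two in another, so $t\in T$. For $t\in\mathit{left}$, (4) puts the first and third values of $f_t+\beta_t$ in one cell and the second and fourth in another, so $t\notin T$. ∎

**Lemma 8.** *If an $(r,D)$-scheme on $N$ points exists, then $\log N<23r^2(\chi+1)$.*

*Proof.* Otherwise $N\ge K^{23r^2}\ge KM$, and Lemmas 6 and 7 apply. By Lemma 6, the probability that some triple of chosen points is tight for no test is at most $\binom K3K^{-3}<1/6$. By Lemma 7, the probability that some pair lacks a suitable split is below $1/2$. Fix a choice of points for which neither happens, and let $T_{kl}$ be a suitable split for the pair $k<l$.

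For $k<l<p$, the triple $(s_k,s_l,s_p)$ is $t$-tight for some $t$. This $t$ lies in both $\mathit{right}(k,l)$ and $\mathit{left}(l,p)$. Hence $T_{kl}\ne T_{lp}$.

Put $S_l=\{T_{kl}:k<l\}$. For $l<p$, the split $T_{lp}$ belongs to $S_p$ but not to $S_l$. So $S_1,\dots,S_K$ are distinct sets of splits, and $K\le2^\chi$. This contradicts $K=2^{\chi+1}$. ∎

Our main result follows from Lemmas 1, 5 and 8.

**Theorem 3** (decisions). *The decisions of every fixed $G$ can be matched at length $n$ with $O(\sqrt{\log\log n})$ units. For the linear scorer $G_1\big((x,y),(x',y')\big)=x'-y$, every network that does so has at least $\frac12\sqrt{\log\log n}-O(1)$ units.*

*Proof.* Only the lower bound remains. Take the largest $N$ with $\binom N2\le n+1$, so that $N\ge\sqrt n$. Assign the intervals $ab$ to the first $\binom N2$ boundaries in lexicographic order, with vectors $\big(a/N,\,(b-\frac12)/N\big)$. If $a<c$, then $ab$ precedes $cd$, and $G_1$ is positive on that span exactly when $b\le c$.

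By Lemma 1, a matching network of size $m$ gives a scheme with $r<2^{m+1}$ and $D=m+1$. Thus $\chi\le2^{4(m+1)(m+3)}$, and Lemma 8 yields
$$\log\log N\le\log46+2(m+1)+4(m+1)(m+3)\le4(m+3)^2 .\qquad∎$$

The proof uses a single sentence, whose boundary vectors have $O(\log n)$ bits. The bound holds even if the network is designed for that sentence alone.

### 4.4 Interval Orders

The *Boolean dimension* $\operatorname{bdim}$ of a poset is the least number of linear orders on its elements such that the relative positions of two distinct elements $x,y$ determine whether $x<y$ (Nešetřil and Pudlák, 1989). It is at most the ordinary dimension.

The *canonical interval order* $I_N$ consists of the intervals $[a,b]$ with integers $1\le a<b\le N$, where $[a,b]<[c,d]$ if $b<c$. Füredi et al. (1992) proved that
$$\dim I_N=\log\log N+\big(\tfrac12+o(1)\big)\log\log\log N .$$

**Corollary 1.** *We have $\operatorname{bdim}I_N\ge\log\log N-2\log\log\log N-O(1)$. Hence $\operatorname{bdim}I_N=(1+o(1))\log\log N$.*

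*Proof.* Suppose $r$ linear orders suffice. For $a<b\le\lfloor N/2\rfloor$, let $z(ab)$ list the ranks of $[2a,2b-1]$ in these orders. We have $2b-1<2c$ exactly when $b\le c$, so the coordinate comparisons form an $(r,r)$-scheme. Lemma 8 gives $\log\lfloor N/2\rfloor<23r^2(2^r+1)$, which implies the lower bound. The upper bound is that of Füredi et al. ∎

## 5 Related Work

Span representations have mostly been compared by experiment. Besides Cross and Huang (2016), Toshniwal et al. (2020) evaluate six representations across several tasks, and Zhang et al. (2020) report gains from replacing difference features with biaffine scoring. On the theoretical side, Li and Risteski (2021) study parsers with limited context, whereas we leave the encoder unrestricted and limit the scorer. Kazemi and Poole (2018) identify restrictions of particular translation-based scoring functions for knowledge graphs. We know of no earlier size bounds for general ReLU scorers on span differences.

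The closest mathematical work concerns Boolean dimension. Barrera-Cruz et al. (2020, Theorem 2.2) show that $\operatorname{bdim}I_N>r$ once $N$ reaches the Ramsey number for finding six homogeneous points in a $2^r$-coloring of 4-element sets. Adenwalla et al. (2024) bound the chromatic number of Boolean combinations of permutation graphs. Arguments of these kinds color by the $2^r$ possible comparison outcomes and, as far as we know, do not get beyond $\log\log\log N$. Lemma 8 obtains the right order and leading constant. It also covers the case of many tests in few dimensions, which deep networks require.

Several of our ingredients are classical:

- Theorem 1 adapts the forest labeling of Kannan et al. (1992).
- Coloring by the highest differing bit, and the last paragraph of the proof of Lemma 8, are the standard arguments for shift graphs (Erdős and Hajnal, 1968).
- The term $(2o_i-1)i$ in Lemma 5 is a numerical form of the set-membership tool of Felsner et al. (2020).
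- The rectangle count in Lemma 7 goes back to Kővári et al. (1954).
- Divisibility arguments against ReLU networks with integer or rational weights were used for depth lower bounds by Haase et al. (2023) and Averkov et al. (2025).

## 6 Conclusion and Future Work

A single span difference is less expressive than a pair of endpoints, and the gap depends on what must be reproduced. Trees need a constant number of units. Decisions need $\Theta(\sqrt{\log\log n})$, and exact scores with short rational weights need $\Theta(\log n/\log\log n)$. The outer spans in the feature set of Cross and Huang remove this dependence on sentence length.

These results concern asymptotic expressiveness and do not say what training will find. Our constructions use unrestricted encoders, and the constant in Lemma 5 can be exponential in $|G|$. Theorem 2 concerns exact real scores rather than a fixed precision. Scorers with layer normalization, such as that of Kitaev and Klein (2018), are outside our model.

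Two gaps remain for scores. The worst-case size of a shallow network lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. With unrestricted depth and real weights, it lies between $\Omega((\log n)^{1/2})$ and $O((\log n)^{2/3})$.

## References

- S. Adenwalla, S. Braunfeld, J. Sylvester, and V. Zamaraev. 2024. Boolean combinations of graphs. arXiv:2412.19551.
- G. Averkov, C. Hojny, and M. Merkert. 2025. On the expressiveness of rational ReLU neural networks with bounded depth. *ICLR*.
- F. Barrera-Cruz, T. Prag, H. C. Smith, L. Taylor, and W. T. Trotter. 2020. Comparing Dushnik-Miller dimension, Boolean dimension and local dimension. *Order*. arXiv:1710.09467.
- J. Cross and L. Huang. 2016. Span-based constituency parsing with a structure-label system and provably optimal dynamic oracles. *EMNLP*.
- P. Erdős and A. Hajnal. 1968. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*.
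- S. Felsner, T. Mészáros, and P. Micek. 2020. Boolean dimension and tree-width. *Combinatorica*. arXiv:1707.06114.
- Z. Füredi, P. Hajnal, V. Rödl, and W. T. Trotter. 1992. Interval orders and shift graphs. In *Sets, Graphs and Numbers*.
- D. Gaddy, M. Stern, and D. Klein. 2018. What's going on in neural constituency parsers? An analysis. *NAACL*.
- C. Haase, C. Hertrich, and G. Loho. 2023. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*.
- S. Kannan, M. Naor, and S. Rudich. 1992. Implicit representation of graphs. *SIAM Journal on Discrete Mathematics*.
- S. M. Kazemi and D. Poole. 2018. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*.
- N. Kitaev and D. Klein. 2018. Constituency parsing with a self-attentive encoder. *ACL*.
- T. Kővári, V. T. Sós, and P. Turán. 1954. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*.
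- Y. Li and A. Risteski. 2021. The limitations of limited context for constituency parsing. *ACL*.
- J. Nešetřil and P. Pudlák. 1989. A note on Boolean dimension of posets. In *Irregularities of Partitions*.
- M. Stern, J. Andreas, and D. Klein. 2017. A minimal span-based neural constituency parser. *ACL*.
- S. Toshniwal, H. Shi, B. Shi, L. Gao, K. Livescu, and K. Gimpel. 2020. A cross-task analysis of text span representations. *RepL4NLP*.
- W. Wang and B. Chang. 2016. Graph-based dependency parsing with bidirectional LSTM. *ACL*.
- Y. Zhang, H. Zhou, and Z. Li. 2020. Fast and accurate neural CRF constituency parsing. *IJCAI*.
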